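# A Short Proof of Greenberg's Theorem on Optimal Partition Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenberg gave a necessary and sufficient condition for the optimal partition of a linear program to survive small steps along a direction of matrix change. His theorem assumes that the change to the active submatrix is an outer product $pq$, with $p$ in the column space or $q$ in the row space of that submatrix. The original proof constructs a generalized inverse of the perturbed submatrix. We prove the whole theorem, including the formula for the perturbed solution, by comparing the two sides of one linear equation. When the entire change direction has rank one, the same argument gives a criterion that needs no assumption on the column or row space.

**Keywords:** linear programming, sensitivity analysis, optimal partition, interior solution, rank-one perturbation.

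**Contents**

1. Introduction
2. Technical Background
3. Partition Invariance
4. An Example
5. Concluding Comments

## 1 Introduction

We study a linear program and its dual, both assumed feasible:

$$\min\{cx : x\ge 0,\ Ax\ge b\}\qquad\qquad \max\{yb : y\ge 0,\ yA\le c\}.$$

Here $A$ is an $m\times n$ matrix, $x$ and $b$ are column vectors, and $y$ and $c$ are row vectors. The optimal partition records which components of $x$ and $y$ can be positive at an optimum. The question is whether it stays the same when $A$ is replaced by $A+\theta\,\delta A$ for small $\theta>0$.

For an optimal basis and a rank-one direction, the corresponding question is answered with the Sherman–Morrison formula (see Gal [2]). Greenberg [5] carried this analysis over to the optimal partition, where the basis is replaced by an *active submatrix* that may be rectangular or singular. His main result, Theorem 5 of [5], characterizes invariance for a change $pq$ to that submatrix, when $p$ lies in its column space or $q$ lies in its row space. Directions of higher rank were later treated for bases by Zuidwijk [10] and Derval et al. [1], and for partitions by Ghaffari-Hadigheh and Mehanfar [3, 7], who work with pseudoinverses and realization theory.

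The proof in [5] is the only one of this theorem known to us. It extends the Sherman–Morrison formula to generalized inverses, substitutes the extension into the consistency test for a linear system, and then specializes the general solution of that system. We need none of these steps. The perturbed equation has a vector of the column space on one side and a multiple of $p$ on the other. If $p$ is in the column space, a scalar equation gives the solution. If it is not, both sides must vanish.

The ingredients are familiar in linear algebra. Solving for one scalar is the usual way to derive the Sherman–Morrison formula (see [6] for the formula's history). Separating cases by column and row space is how Meyer [8] organizes generalized inverses of rank-one modifications. The fact that both sides vanish in the second case is used in [9] to solve singular systems. Our contribution is to apply these observations directly to the invariance conditions. No result from these papers is needed in the proofs.

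The next section sets up the invariance conditions. Section 3 proves Greenberg's theorem, recovers his consequences of it, and removes the column or row space assumption when all of $\delta A$ has rank one. Section 4 gives an example. Statement numbers from [5] refer to its preprint of February 1998.

## 2 Technical Background

For feasible $x$ and $y$, put $s=Ax-b$ and $d=c-yA$. The pair is optimal exactly when it is complementary: $dx=0$ and $ys=0$. By the theorem of Goldman and Tucker [4], if both programs are feasible, some optimal pair also has $x_j+d_j>0$ for all $j$ and $y_i+s_i>0$ for all $i$. Such a pair is an *interior solution*. Every optimal $x$ is complementary to every optimal $y$, so all interior solutions have the same supports. These supports define the *optimal partition*.

Fix an interior solution $(x^0,y^0)$. Following [5], list first the rows with $y_i^0>0$ and the columns with $x_j^0>0$, and write

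$$A=\begin{bmatrix}B&N\\ B^*&N^*\end{bmatrix},\qquad b=\begin{pmatrix}b_N\\ b_B\end{pmatrix},\qquad c=(c_B\ \ c_N).$$

The block $B$ is the *active submatrix*. Split $\delta A$, $x$ and $y$ conformally, so the positive parts of $x^0$ and $y^0$ are $x_B^0$ and $y_N^0$.

We say the partition is *invariant at* $\theta$ if the program with matrix $A+\theta\,\delta A$ has an optimal solution and the same optimal partition. This happens if, and only if, there are $u$ and $v$ with

$$(B+\theta\,\delta B)u=b_N,\qquad (B^*+\theta\,\delta B^*)u>b_B,\qquad u>0, \tag{1}$$

$$v(B+\theta\,\delta B)=c_B,\qquad v(N+\theta\,\delta N)<c_N,\qquad v>0. \tag{2}$$

Indeed, these conditions just say that $u$ and $v$, padded with zeros, form an interior solution with the given supports. At $\theta=0$ they are satisfied by $x_B^0$ and $y_N^0$. Since the inequalities are strict, they continue to hold for $(u,v,\theta)$ near $(x_B^0,y_N^0,0)$.

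A *generalized inverse* of $B$ is any matrix $B^+$ with $BB^+B=B$, and one always exists. A column vector $p$ lies in the column space $\operatorname{col}(B)$ exactly when $p=BB^+p$, because $p=Bw$ gives $BB^+p=Bw$. Likewise, a row vector $q$ lies in the row space $\operatorname{row}(B)$ exactly when $q=qB^+B$.

## 3 Partition Invariance

Let $\delta B=pq$, the product of a column $p$ and a row $q$ (written $p\otimes q$ in [5]). Greenberg's hypothesis, equation (9) of [5], is

$$BB^+pq+pqB^+B=pq+BB^+pqB^+B.$$

This factors as $(I-BB^+)p\cdot q(I-B^+B)=0$. A column times a row is zero only if one of them is zero, so the hypothesis is equivalent to

$$p\in\operatorname{col}(B)\quad\text{or}\quad q\in\operatorname{row}(B). \tag{3}$$

**Theorem 1** (Greenberg) *Suppose $\delta B=pq$ satisfies (3), the other blocks of $\delta A$ being arbitrary. Let $B^+$ be any generalized inverse of $B$, and put $\eta=qB^+p$. The optimal partition is invariant throughout $[0,\theta^*)$ for some $\theta^*>0$ if, and only if,*

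$$(I-BB^+)\,pq\,B^+b_N=0\qquad\text{and}\qquad c_BB^+\,pq\,(I-B^+B)=0. \tag{4}$$

*If (4) holds, then for all sufficiently small $|\theta|$ we have $1+\theta\eta>0$, and an interior solution is given by $x_N=0$, $y_B=0$ and*

$$x_B(\theta)=\Big(I-\frac{\theta}{1+\theta\eta}\,B^+pq\Big)x_B^0,\qquad y_N(\theta)=y_N^0\Big(I-\frac{\theta}{1+\theta\eta}\,pqB^+\Big). \tag{5}$$

*If (4) fails, the partition is not invariant at any $\theta\ne0$.*

**Proof:** Since $b_N=Bx_B^0$, the equation in (1) reads

$$B(x_B^0-u)=\theta\,(qu)\,p. \tag{6}$$

*Case 1: $p\in\operatorname{col}(B)$.* Then $p=BB^+p$, so the first condition in (4) holds. For $u=x_B^0-\lambda B^+p$, the two sides of (6) are $\lambda p$ and $\theta(qx_B^0-\lambda\eta)p$. They agree when $\lambda=\theta\,qx_B^0/(1+\theta\eta)$, which gives $u=x_B(\theta)$.

*Case 2: $p\notin\operatorname{col}(B)$.* The left side of (6) lies in $\operatorname{col}(B)$ and the right side is a multiple of $p$, so they agree only when both vanish. For $\theta\neq0$, equation (6) is therefore equivalent to

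$$Bu=b_N,\qquad qu=0. \tag{7}$$

By (3), $q=qB^+B$, so every solution of $Bu=b_N$, including $x_B^0$, has $qu=qB^+b_N$. Hence (7) is solvable exactly when $qB^+b_N=0$. This is the first condition in (4), because $(I-BB^+)p\ne0$. When it holds, $qx_B^0=0$, so $x_B(\theta)=x_B^0$ solves (6).

Thus, if the first condition in (4) fails, the equation in (1) has no solution for any $\theta\ne0$. If it holds, $x_B(\theta)$ is a solution whenever $1+\theta\eta\neq0$. Transposing gives the same statements for the second condition, the equation in (2) and $y_N(\theta)$. Finally, the vectors (5) tend to $x_B^0$ and $y_N^0$ as $\theta\to0$, so they satisfy the strict inequalities for small $|\theta|$. □

The preprint of [5] has $B^+pq$ in both formulas of (5). In the dual formula this is a misprint, as the dimensions show when $B$ is not square.

The following corollary contains the rank conditions of [5]. With the zero blocks absent, parts 2 and 3 are Corollaries 5.1 and 5.2 there. The sufficiency statements together give Theorem 6 there.

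**Corollary 1.1** *Suppose*

$$B=\begin{bmatrix}\bar B&0\\0&0\end{bmatrix},\qquad \delta B=\begin{bmatrix}\bar p\bar q&0\\0&0\end{bmatrix},$$

*where the zero rows or columns may be absent and the other blocks of $\delta A$ are arbitrary. Let $\bar b$ and $\bar c$ be the parts of $b_N$ and $c_B$ that correspond to $\bar B$. Invariance on some interval $[0,\theta^*)$ with $\theta^*>0$ is decided as follows.*

1. *It holds if $\bar p\bar q=0$.*
2. *If $\bar B$ has full row rank, it holds exactly when $\bar c\,\bar B^+\bar p\bar q\,(I-\bar B^+\bar B)=0$, where $\bar B^+=\bar B^T(\bar B\bar B^T)^{-1}$.*
3. *If $\bar B$ has full column rank, it holds exactly when $(I-\bar B\bar B^+)\,\bar p\bar q\,\bar B^+\bar b=0$, where $\bar B^+=(\bar B^T\bar B)^{-1}\bar B^T$.*

**Proof:** For part 1, take $p=0$ in Theorem 1. Otherwise, pad $\bar p$, $\bar q$ and $\bar B^+$ with zeros to obtain $p$, $q$ and a generalized inverse $B^+$. In part 2 we have $p=BB^+p$. This gives (3) and the first condition in (4), and the second condition is the one stated. Part 3 is the transpose. □

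Corollary 6.1 of [5] says that if the primal and dual optima are unique, every matrix change $\Delta A$ of sufficiently small norm preserves the partition. This follows directly from (1) and (2). If $Bw=0$, then $x_B^0+\varepsilon w$ satisfies (1) at $\theta=0$ for small $\varepsilon$, so uniqueness forces $w=0$. The same applies to the rows, so $B$ is square and nonsingular. The vectors $(B+\Delta B)^{-1}b_N$ and $c_B(B+\Delta B)^{-1}$ then solve the perturbed equations and tend to $x_B^0$ and $y_N^0$ as $\Delta A\to0$.

In the proof of Theorem 1, hypothesis (3) was used only to make $qu$ constant on the solutions of $Bu=b_N$. When all of $\delta A$ has rank one, we can drop it by allowing a choice of interior solution.

**Theorem 2** *Suppose $\delta A=\begin{pmatrix}p\\p'\end{pmatrix}(q\ \ q')$, split so that $\delta B=pq$. The optimal partition is invariant for all sufficiently small $|\theta|$ if both of the following hold:*

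1. *$p\in\operatorname{col}(B)$, or some interior solution of the unperturbed program has $qx_B=0$;*
2. *$q\in\operatorname{row}(B)$, or some interior solution of the unperturbed program has $y_Np=0$.*

*If either fails, the partition is not invariant at any $\theta\ne0$.*

**Proof:** If $p\in\operatorname{col}(B)$, Case 1 above, which does not use (3), solves (1) for all small $|\theta|$.

If $p\notin\operatorname{col}(B)$ and $\theta\ne0$, the equation in (1) is equivalent to (7), and (7) gives $\delta B^*u=p'(qu)=0$. So system (1) at $\theta$ is system (1) at $0$ with the added equation $qu=0$. The solutions of (1) at $0$ are exactly the parts $x_B$ of interior solutions. Hence (1) is solvable for every $\theta\ne0$ if condition 1 holds, and for none if it fails.

The same argument, with $v\,\delta N=(vp)q'$, relates (2) to condition 2. Systems (1) and (2) share no unknowns, so the result follows. □

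## 4 An Example

Let

$$A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad b=\begin{pmatrix}2\\2\end{pmatrix},\qquad c=(2\ \ 2).$$

The interior solutions are the positive $x$ and $y$ with $x_1+x_2=2$ and $y_1+y_2=2$. Thus $B=A$, and its column and row spaces consist of the vectors with equal entries. Take $x^0=(1,1)^T$, $y^0=(1,1)$ and, unless stated otherwise, $B^+=\frac14A$.

The first two directions satisfy (3).

- For $p=(1,1)^T$ and $q=(1,1)$, both conditions in (4) hold and $\eta=1$. Formula (5) gives $x(\theta)=x^0/(1+\theta)$ and $y(\theta)=y^0/(1+\theta)$.
- For $p=(1,1)^T$ and $q=(1,0)$, we have $q\notin\operatorname{row}(B)$ and $c_BB^+p=2$, so (4) fails. For $\theta>0$ the first activity yields more than the second at the same cost, and $x_2=0$ in every optimal solution.

The next two show that, without (3), test (4) is neither necessary nor sufficient.

- For $p=(2,-1)^T$ and $q=(2,-1)$, we have $p\notin\operatorname{col}(B)$ and $qB^+b_N=1$, so (4) fails. Yet $x=(\frac23,\frac43)^T$ and $y=(\frac23,\frac43)$ satisfy $qx=0$ and $yp=0$. They form an interior solution for every $\theta$.
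- For $p=(0,1)^T$ and $q=(0,1)$, use the generalized inverse $B^+=\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$. Then $B^+p=0$ and $qB^+=0$, so (4) holds. However, $p\notin\operatorname{col}(B)$, and $qx=x_2>0$ at every interior solution. By Theorem 2, the partition is not invariant at any $\theta\ne0$.

## 5 Concluding Comments

A change $pq$ to the active submatrix acts on the primal equations in one of two ways. If $p$ is in the column space, a small change is absorbed by moving the solution along a line. Otherwise, it imposes the additional constraint $qu=0$, whatever the size of the change. Greenberg's conditions (4) test this constraint and its dual counterpart, and his hypothesis (3) makes the outcome independent of the interior solution at hand.

Like the original theorem, our results decide whether there is an interval of invariance. They do not determine the largest one, which may extend beyond the point where the particular solution (5) ceases to be interior.
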